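# On the Smallest Detectable Difference in Predictive Ability with Many I.I.D. Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga and Dimitriadis (2023) show that quantile losses are not exactly robust to measurement error. We determine how close to robustness one can come when the latent target has $m$ proxies in each of $n$ periods. The proxies are conditionally i.i.d. and unbiased, their variance is at most a known $\sigma^2$, and their distribution is otherwise unknown. We let $m\to\infty$, with $n$ growing faster than any power of $m$. Consider two quantile forecasts whose distance is bounded away from zero and infinity. The smallest expected loss difference that a test can detect uniformly is then asymptotically $\beta/\kappa$, where $\beta=0.2801\ldots$ is Bernstein's constant and $\kappa$ is an explicit function of $m$, $n$ and $\sigma$. For $n\ge4^m$ this boundary is $\beta\sigma/m$, and further data do not lower it. In contrast, evaluating the loss at any single proxy built from the $m$ measurements leaves a worst-case bias of order at least $\sigma/\sqrt m$. For any fixed bounded Lipschitz loss difference, we bound the minimax estimation error from both sides by its distance from the functions with frequencies below $(1\pm\varepsilon)\kappa$, up to $O(\kappa^{-3})$.

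**Keywords:** Equal Predictive Ability, Measurement Error, Minimax Lower Bound, Quantile Forecasts

**JEL classification:** C12, C14, C52, C53

## 1 Motivation

The tests of Diebold and Mariano (1995) and Giacomini and White (2006) compare forecasts through their realized losses. When the target is latent, the losses must be computed from proxies. Building on Patton (2011), Hoga and Dimitriadis (2023), henceforth HD, show that an arbitrary conditionally unbiased proxy preserves expected loss differences precisely for Bregman losses. For quantile forecasts they prove, under continuity and bounded support, that exact robustness forces the proxy to have the same distribution as the target.

These results rule out a distortion of zero. They do not say how large the distortion must be, and they concern one procedure only, namely inserting a proxy into the loss. We ask what the best of all procedures can achieve. Since HD's application has several measurements of one target, we allow $m$ proxies per period. We take them to be conditionally i.i.d. and unbiased, with variance at most a known $\sigma^2$. The error distribution may be heavy-tailed, change over time, and depend on the target. Our asymptotics let $m\to\infty$ and $\log n/\log m\to\infty$, so that measurement error dominates ordinary sampling error.

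Our first contribution is to identify a cutoff frequency. Put
$$\psi(u)=(1+u)\log(1+u)+(1-u)\log(1-u),\qquad 0\le u\le1,$$
and
$$\kappa=\kappa_{m,n}=\frac m\sigma\,\psi^{-1}\Big(\min\Big\{\frac{\log n}{m},\ \log4\Big\}\Big).\tag{1}$$
Consider a bounded Lipschitz loss difference as a function of the target. Roughly speaking, Theorem 1 says that its frequencies below $\kappa$ can be evaluated as if there were no measurement error, while those above $\kappa$ cannot be evaluated in the worst case.

Our second contribution is the detection boundary for tests of equal conditional predictive ability (ECPA) of quantile forecasts. For forecasts whose distance is bounded away from zero and infinity, Theorem 2 shows that it is $(1+o(1))\beta/\kappa$. For large $m$, there are alternatives of size nearly $\beta\sigma/m$ against which no valid test has power above its level, at any sample size. The test that attains the boundary corrects the loss itself. Proposition 1 shows that merging the measurements into one precise proxy cannot reduce the bias nearly as far.

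In forecast evaluation, Li and Patton (2018) treat the opposite regime, where the proxy error is asymptotically negligible. Ferro (2017) corrects scores using a known error model, and Holzmann and Klar (2021) extend robustness to moments and their ratios. The work closest to ours lies outside this literature. For binomial observations, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate the distribution of the latent probabilities in Wasserstein distance. They obtain the optimal orders $1/m$ and $1/\sqrt{m\log n}$, against $1/\sqrt m$ for the plug-in estimator. Further minimax rates are in Lee and Kennedy (2026) and in the preprint *Replication Counts* (2026). The orders of magnitude below are therefore familiar. So is the appearance of Bernstein's constant, which Cai and Low (2011) obtain for Gaussian errors of known variance and bounded means. What is new, to our knowledge, is the exact cutoff (1), including its transition between the two orders, and its attainability from a variance bound alone.

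Section 2 states the results, Section 3 gives a small example, and Section 4 concludes. Appendix A constructs the corrected losses, and Appendix B proves the main results.

## 2 Main Results

### 2.1 Characterizing the Attainable Robustness

Let $(\mathcal F_t)$ be a filtration and write $\mathrm E_{t-1}=\mathrm E[\,\cdot\mid\mathcal F_{t-1}]$. The real-valued latent target $Y_t$ and the observed proxies $\widehat Y_t=(\widehat Y_{t1},\dots,\widehat Y_{tm})$ are $\mathcal F_t$-measurable. We use the following assumptions.

- **P1:** There is a $\sigma$-field $\mathcal G_t\supset\mathcal F_{t-1}$ such that $Y_t$ is $\mathcal G_t$-measurable and, given $\mathcal G_t$, the proxies $\widehat Y_{t1},\dots,\widehat Y_{tm}$ are i.i.d. with mean $Y_t$.
- **P2:** Their variance given $\mathcal G_t$ is at most $\sigma^2$, where $\sigma>0$ is fixed and known.
- **P3:** $m\to\infty$, and $n=n_m$ satisfies $\log n/\log m\to\infty$.

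For integrable $Y_t$, each proxy is conditionally unbiased in the sense of HD. We impose neither stationarity nor mixing.

Let $\mathcal Q_\sigma$ be the set of distributions on $\mathbb R$ with variance at most $\sigma^2$. For $Q\in\mathcal Q_\sigma$, let $\mu_Q$ be its mean and $\mathrm E_Q$ the expectation under i.i.d. sampling from $Q$. For a loss $L$ and two forecasts, write $d(y)=L(y,x_1)-L(y,x_2)$.

**Definition 1.** A measurable $D:\mathbb R^m\to\mathbb R$ is a *$b$-robust version* of $d$ if $|\mathrm E_QD-d(\mu_Q)|\le b$ for all $Q\in\mathcal Q_\sigma$.

Under P1 and P2, this gives $|\mathrm E_{t-1}D(\widehat Y_t)-\mathrm E_{t-1}d(Y_t)|\le b$. The case $b=0$ is the analogue of HD's exact robustness.

Let $\mathcal B_w$ be the space of real continuous functions of at most polynomial growth whose distributional Fourier transform is supported in $[-w,w]$. With $\|\cdot\|$ the supremum norm on $\mathbb R$, define
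$$A_w(d)=\inf_{g\in\mathcal B_w}\|d-g\|.$$
The minimax error in estimating the average expected loss difference is
$$R_{m,n}(d)=\inf_{\widehat\theta}\ \sup\ \mathrm E\,\Big|\widehat\theta-\frac1n\sum_{t=1}^n\mathrm E_{t-1}d(Y_t)\Big|.$$
The infimum is over all estimators based on $\widehat Y_1,\dots,\widehat Y_n$. The supremum is over all processes satisfying P1 and P2.

**Theorem 1.** *Let $d$ be a fixed bounded Lipschitz function, and let P3 hold. For every $\varepsilon\in(0,1)$,*
$$A_{(1+\varepsilon)\kappa}(d)-O(\kappa^{-3})\ \le\ R_{m,n}(d)\ \le\ A_{(1-\varepsilon)\kappa}(d)+O(\kappa^{-3}).$$
*The upper bound is achieved by the sample average of a $b$-robust version of $d$ with $b=A_{(1-\varepsilon)\kappa}(d)+O(m^{-3})$.*

The function $\psi$ is convex and increasing, with $\psi(u)\sim u^2$ at zero and $\psi(1)=\log4$. Hence $\kappa\sim\sqrt{m\log n}/\sigma$ when $\log n=o(m)$, and $\kappa=m/\sigma$ when $n\ge4^m$. Half of the ultimate cutoff is reached at $n\approx1.3^m$.

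The value $m/\sigma$ has a geometric explanation. On a finite support, write the probabilities of $Q$ as $z_j^2$, with $z$ on the unit sphere. Along a great circle, $\mathrm E_QD$ is a trigonometric polynomial of degree at most $2m$. On $\mathcal Q_\sigma$, the mean $\mu_Q$ moves at speed at most $2\sigma$. This suggests that $\mathrm E_QD$ can follow $e^{i\omega\mu_Q}$ just as long as $|\omega|<m/\sigma$.

**Remark 1.** Theorem 1 covers the continuous ranked probability score of two predictive distributions with finite means, because that loss difference is bounded and 2-Lipschitz. The Favard–Akhiezer–Krein inequality states that $A_w(d)\le\pi\ell/(2w)$ for bounded $\ell$-Lipschitz $d$ (Achieser, 1956). Thus $R_{m,n}(d)\le(\pi+o(1))/\kappa$, although HD show that this score is not exactly robust.

### 2.2 Testing Equal Predictive Ability of Quantile Forecasts

Fix $\alpha\in(0,1)$ and the quantile loss $L(y,x)=(\mathbf 1\{x\ge y\}-\alpha)(x-y)$. Write $d_t(y)=L(y,x_{1t})-L(y,x_{2t})$. The ECPA hypothesis is
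$$H_0:\quad \mathrm E_{t-1}d_t(Y_t)=0\quad\text{a.s. for all }t.$$
Following Giacomini and White (2006), we measure departures from $H_0$ with a test function $h_{t-1}$:
$$\theta_n=\frac1n\sum_{t=1}^nh_{t-1}\,\mathrm E_{t-1}d_t(Y_t).$$

- **P4:** The variables $x_{1t}$, $x_{2t}$ and $h_{t-1}$ are observed and $\mathcal F_{t-1}$-measurable. Moreover, $|h_{t-1}|\le1$ and $\underline c\le|x_{1t}-x_{2t}|\le\overline c$ for fixed $0<\underline c\le\overline c<\infty$.

Let $\beta=A_1(|\cdot|)$. This is Bernstein's constant (Bernstein, 1938), whose value is $0.280169\ldots$ (Varga and Carpenter, 1985).

**Theorem 2.** *Let P3 hold and let $\varepsilon\in(0,1)$.*

*(a) There is a sequence of tests with the following properties, uniformly over processes satisfying P1, P2 and P4. The rejection probability tends to $0$ under $H_0$. It tends to $1$ if $|\theta_n|\ge(1+\varepsilon)\beta/\kappa$ a.s.*

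*(b) Fix constant forecasts $x_1\ne x_2$. For all large $m$, there are two i.i.d. processes satisfying P1 and P2 such that the first satisfies $H_0$, the second has*
$$|\mathrm E_{t-1}d_t(Y_t)|\ge(1-\varepsilon)\beta/\kappa\quad\text{for all }t,$$
*and the total variation distance between the two laws of $(\widehat Y_1,\dots,\widehat Y_n)$ is at most $m^{-3}$. If $n\ge4^m$, the entire proxy sequences have the same law.*

By (b), with $h_{t-1}=1$, any test that keeps its level under $H_0$ has power at most that level plus $m^{-3}$ against the second process. So the constant $\beta$ in (a) cannot be lowered. The boundary depends on neither $\alpha$ nor the distance between the forecasts.

For mean forecasts, HD obtain nontrivial power against alternatives of order $n^{-1/2}$ from a single proxy. For quantile forecasts, the boundary falls only with $\log n$, and it stops falling at $n=4^m$.

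**Remark 2.** Suppose that the proxies are conditionally independent, each with mean $Y_t$ and variance at most $\sigma^2$, but not identically distributed. Then Theorem 2(a) holds for $n\ge11^m$ with $m/(17\sigma)$ in place of $\kappa$; see Appendix B. Part (b) still applies, so the boundary remains of order $\sigma/m$. We do not know its constant.

**Remark 3.** The lower bounds use errors whose distribution depends on the target, which conditional unbiasedness permits. They do not apply to the narrower i.i.d. model in which the errors are independent of the target. There, two proxies identify the latent distribution if the characteristic functions do not vanish (Kotlarski, 1967).

### 2.3 The Limits of Better Proxies

For robust losses, HD recommend the most precise proxy available. One might hope that quantile forecasts can be handled in the same way, by first combining the measurements into one proxy.

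**Proposition 1.** *Let $d$ be the quantile loss difference of constant forecasts $x_1\ne x_2$, and let $m\ge\sigma^2/(x_1-x_2)^2$. If $\Phi:\mathbb R^m\to\mathbb R$ is measurable and $d\circ\Phi$ is a $b$-robust version of $d$, then $b>\sigma/(8\sqrt m)$.*

The proof uses only Gaussian errors of known variance, and $\Phi$ may depend on the forecasts. By comparison, the proof of Theorem 2(a) constructs a $b$-robust version with $b=(1+o(1))\beta/(2\kappa)$. For $n\ge4^m$, this is about $0.14\,\sigma/m$.

## 3 An Example with Three Proxies

The mechanism behind Theorem 2(b) is visible for $m\le3$. Take $\sigma=1$, $\alpha=1/2$, $x_1=-1$ and $x_2=1$, so that $d(y)=\max\{-1,\min\{y,1\}\}$.

In each period, independently, draw a center $a=-1$ with probability $6/13$ and $a=1$ otherwise. Put $Y=a+\xi$ with $\xi\in[-1,1]$. Given $(a,\xi)$, let the proxies independently equal $a\pm1$ with probabilities $(1\pm\xi)/2$. Then P1 and P2 hold. Given $a$, the law of the proxies depends only on the first $m$ moments of $\xi$.

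Let $\pi$ put masses $1/8,3/4,1/8$ on $-1,0,1$, and let $\pi'$ be uniform on $\{-1/2,1/2\}$. Both have first three moments $0,1/4,0$. The following two processes therefore generate identically distributed data.

| Law of $\xi$ if $a=-1$ | Law of $\xi$ if $a=1$ | $\mathrm E\,d(Y)$ |
|---|---|---|
| $\pi$ | $\pi'$ | $-\frac6{13}\cdot\frac78+\frac7{13}\cdot\frac34=0$ |
| $\pi'$ | $\pi$ | $-\frac6{13}\cdot\frac34+\frac7{13}\cdot\frac78=\frac18$ |

After rescaling, a permanent advantage of $\sigma/8$ for one median forecast can thus be invisible with three proxies.

## 4 Conclusion

With many conditionally i.i.d. unbiased proxies and long samples, the cost of non-robustness is governed by the cutoff $\kappa$. For quantile forecasts satisfying P4, differences in predictive ability can be detected uniformly down to $\beta/\kappa$ and no further. The attaining test is an asymptotic construction, and we make no claim about its performance for small $m$. The exact constant for proxies with different error laws remains open.

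# Appendices

By rescaling, we take $\sigma=1$ throughout, so that $\kappa\le m$. We denote one period's proxies by $X_1,\dots,X_m$ and write $\widehat f(\omega)=\int e^{-i\omega y}f(y)\,dy$. We repeatedly use the function
$$W(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2.$$
It lies in $\mathcal B_1$ and satisfies $\int W=2\pi$, $0\le W\le1$ and $1-W(x)\le x^2/12$.

## A Estimating Band-Limited Functions of the Target

We first treat proxies with finite support. Let $S$ be the simplex of probability vectors of a fixed length $N\ge2$. Given $p\in S$, let $\mathbf n$ be multinomial with parameters $(m,p)$. For $0\le l\le m$, put
$$\lambda_{m,l}=\frac{m!\,(m+N-1)!}{(m-l)!\,(m+N-1+l)!}.$$
These numbers decrease in $l$. By Stirling's formula, uniformly in $l$,
$$\log\lambda_{m,l}=-m\psi(l/m)+O(\log m).\tag{A.1}$$
They are the eigenvalues of the Bernstein–Durrmeyer operator (Derriennic, 1985). We include the short derivation.

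**Lemma 1.** *Let $k\le m$.*

*(i) Every complex polynomial $P$ of degree at most $k$ equals $\mathrm E[U(\mathbf n)\mid p]$ on $S$ for a function $U$, linear in $P$, with*
$$\max|U|^2\le(m+1)^N\lambda_{m,k}^{-1}\max_S|P|^2.$$

*(ii) Let $N=2$ and $b_j(p)=\binom mjp^j(1-p)^{m-j}$. If $\nu$ is the difference of two probability measures on $[0,1]$ with the same first $k$ moments, then*
$$\sum_{j=0}^m\Big(\int b_j\,d\nu\Big)^2\le4(m+1)\lambda_{m,k}.$$

**Proof.** Let $p$ be uniform on $S$. Then $\mathbf n$ is uniform on its at most $(m+1)^N$ possible values, and $p$ given $\mathbf n$ is Dirichlet with parameters $n_j+1$. The operators $BU=\mathrm E[U(\mathbf n)\mid p]$ and $B^*f=\mathrm E[f(p)\mid\mathbf n]$ are adjoint between the two $L^2$ spaces. For a monomial $p^e$ in $p_1,\dots,p_{N-1}$ of degree $l\le m$,
$$B^*p^e=\frac{\prod_j(n_j+1)\cdots(n_j+e_j)}{(m+N)\cdots(m+N+l-1)}.$$
The factorial moments of the multinomial distribution now give $BB^*p^e=\lambda_{m,l}\,p^e$ plus terms of lower degree. Being self-adjoint, $BB^*$ therefore acts as $\lambda_{m,l}$ on the polynomials of degree $l$ that are orthogonal to those of lower degree.

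For (i), solve $BB^*f=P$ among polynomials of degree at most $k$, and put $U=B^*f$. Then $\|U\|_2^2=\langle P,f\rangle\le\|P\|_2^2/\lambda_{m,k}$. The claim follows because $\mathbf n$ is uniform.

For (ii), let $\Lambda_l$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $\Lambda_l^2\le2l+1$. Put $f=\sum_{l=k+1}^m(\int\Lambda_l\,d\nu)\Lambda_l$. Then $\|f\|_2^2\le4(m+1)^2$, and $\int b_j\,d\nu=\int b_jf=B^*f(j)/(m+1)$. The sum in (ii) thus equals $\|B^*f\|_2^2/(m+1)\le\lambda_{m,k}\|f\|_2^2/(m+1)$. ∎

The next lemma is the main step. It shows that the degree needed to approximate $e^{i\omega\mu}$ is governed by the standard deviation, however wide the fixed support is. The passage from the simplex to the sphere is a standard device; see Xu (1998).

**Lemma 2.** *Fix an even $N$, real numbers $a_1,\dots,a_N$, $s>0$ and $\rho\in(0,1)$. Let $\mu(p)$ and $v(p)$ be the mean and variance of the distribution with masses $p_j$ at $a_j$. There are $c,C>0$ with the following property. For all large $k$ and all $|\omega|\le\rho k/s$, there is a polynomial $P$ of degree at most $k$, depending continuously on $\omega$, such that $|P|\le Ck^N$ on $S$ and*
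$$|P(p)-e^{i\omega\mu(p)}|\le Ce^{-ck}\qquad\text{for all }p\in S\text{ with }v(p)\le s^2.$$

**Proof.** Put $J=\lceil(1+\rho)k\rceil$ and $\ell=2k-J$, so that $\ell\sim(1-\rho)k$. Define
$$V(\vartheta)=\cos^{2\ell}(\vartheta/2)\sum_{|j|\le J}e^{ij\vartheta}.$$
This is an even trigonometric polynomial of degree $2k$ with Fourier coefficients in $[0,1]$. Since $N$ is even, $V^{(N-2)}(\vartheta)=K(\cos\vartheta)$ for a polynomial $K$ of degree at most $2k$, and $|K|=O(k^{N-1})$ on $[-1,1]$.

On the unit sphere of $\mathbb R^N$, let $f(z)=\exp(i\omega\sum_ja_jz_j^2)$. With a constant $c_N$ chosen below, define
$$F(z)=c_N\int_{|z'|=1}K(\langle z,z'\rangle)f(z')\,dz'.$$
Then $F$ is a polynomial of degree at most $2k$ that is even in each coordinate. Hence $F(z)=P(z_1^2,\dots,z_N^2)$, where $P$ has degree at most $k$. It is continuous in $\omega$ and satisfies $|P|\le Ck^N$ on $S$.

Fix $p$ with $v(p)\le s^2$, and put $z_j=\sqrt{p_j}$. Use polar coordinates $z'=z\cos\vartheta+\zeta\sin\vartheta$, where $\zeta$ is uniform on the unit vectors orthogonal to $z$. Write $\varphi_\zeta(\vartheta)=f(z')$, so that $\varphi_{-\zeta}(\vartheta)=\varphi_\zeta(-\vartheta)$. We can therefore choose $c_N$, depending only on $N$, such that
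$$F(z)=\mathrm E_\zeta\,\frac1{2\pi(N-2)!}\int_{-\pi}^{\pi}V^{(N-2)}(\vartheta)\sin^{N-2}(\vartheta)\,\varphi_\zeta(\vartheta)\,d\vartheta.$$
Integrating by parts $N-2$ times gives $F(z)=\mathrm E_\zeta\sum_{|j|\le J}H_{\zeta,j}$, where $H_{\zeta,j}$ are the Fourier coefficients of
$$H_\zeta(\vartheta)=\frac{\cos^{2\ell}(\vartheta/2)}{(N-2)!}\,\frac{d^{N-2}}{d\vartheta^{N-2}}\big[\sin^{N-2}(\vartheta)\,\varphi_\zeta(\vartheta)\big].$$
Since $H_\zeta(0)=\varphi_\zeta(0)=e^{i\omega\mu(p)}$, it remains to bound $\sum_{|j|>J}|H_{\zeta,j}|$.

We have $\varphi_\zeta=e^{i\omega q}$ with $q(\vartheta)=q_0+q_1\sin2\vartheta+q_2\cos2\vartheta$ and real coefficients. Here $|q_2|\le a:=\max_j|a_j|$. Because $\zeta\perp z$, the Cauchy–Schwarz inequality gives
$$|q_1|=\Big|\sum_ja_jz_j\zeta_j\Big|=\Big|\sum_j(a_j-\mu(p))z_j\zeta_j\Big|\le\sqrt{v(p)}\le s.$$
Now let $\vartheta=x+iy$ with $|y|\le\tau\le1$, and put $\chi=|\sin(x/2)|$. Then
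$$|\operatorname{Im}q(\vartheta)|\le(s+4a\chi)\sinh2\tau,\qquad|\cos(\vartheta/2)|^2=1-\chi^2+\sinh^2(y/2).$$
It follows that
$$\big|\cos^{2\ell}(\vartheta/2)\,\varphi_\zeta(\vartheta)\big|\le\exp\big\{\rho k\sinh2\tau+\ell\sinh^2(\tau/2)+4a|\omega|\chi\sinh2\tau-\ell\chi^2\big\}.$$
The last two terms in the exponent sum to at most $4a^2\omega^2\sinh^2(2\tau)/\ell$. The exponent is thus at most $k(2\rho\tau+C_1\tau^2)$, where $C_1$ depends only on $a$, $s$ and $\rho$. The differentiation in $H_\zeta$ contributes a further factor $O(k^{N-2})$.

Since $H_\zeta$ is entire and $2\pi$-periodic, shifting the contour by $\pm i\tau$ gives
$$|H_{\zeta,j}|\le C_2k^{N-2}\exp\{k(2\rho\tau+C_1\tau^2)-\tau|j|\}.$$
Fix $\tau>0$ with $C_1\tau<1-\rho$. The sum over $|j|>J\ge(1+\rho)k$ is then exponentially small in $k$, uniformly in $\omega$, $p$ and $\zeta$. ∎

We now remove the restriction to finite support. Combining a pilot estimate with a local polynomial is a familiar idea (Cai and Low, 2011; Jiao et al., 2015). Here it is applied only to the tails, which costs an arbitrarily small fraction of the proxies.

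**Lemma 3.** *Let $0<u<1$ and $\gamma>\psi(u)$. There is $c>0$ such that, for all large $m$, there are functions $G_\omega:\mathbb R^m\to\mathbb C$, jointly measurable in $\omega$ and the data, with*
$$|\mathrm E_QG_\omega-e^{i\omega\mu_Q}|\le e^{-cm},\qquad\mathrm E_Q|G_\omega|^2\le e^{\gamma m}$$
*for all $|\omega|\le um$ and all $Q\in\mathcal Q_1$.*

**Proof.** Choose $u'\in(u,1)$ and $\delta\in(0,1/4)$ such that
$$u(1+\delta)<u'(1-4\delta),\qquad\psi(u')+2\delta\log(4e/\delta)<\gamma.\tag{A.2}$$
Put $r=\lceil\delta m\rceil$, $M=100/\delta$ and $\mu=\mu_Q$. Split the observations into three groups, of sizes $2r-1$, $r-1$ and $m_1=m-3r+2$.

*The pilot.* Let $T$ be the median of the first group, and put $\Delta=|T-\mu|$. If $\Delta>x$, at least $r$ of these observations deviate from $\mu$ by more than $x$. Chebyshev's inequality and a union bound give $\mathrm P(\Delta>x)\le(2/x)^{2r}$. Integrating this bound yields
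$$\mathrm E[\Delta^j;\Delta>x]\le\frac{2r}{2r-j}\,4^rx^{j-2r},\qquad0<j<2r.\tag{A.3}$$
For each remaining observation, write $X-T=Z'+Z''$, where $Z'$ is $X-T$ clipped to $[-M,M]$. Let $\mu'$ and $\mu''$ be the means of $Z'$ and $Z''$ given $T$. Then $\mu=T+\mu'+\mu''$.

*The tails.* From the second group, form
$$\Gamma_\omega=\sum_{j=0}^{r-1}\frac{(i\omega)^j}{j!}Z''_1\cdots Z''_j.$$
Its mean given $T$ is within $|\omega\mu''|^r/r!$ of $e^{i\omega\mu''}$. If $\Delta\le M/2$, then
$$|Z''|\le(|X-\mu|-M/2)_+\le(X-\mu)^2/(2M),$$
so $|\mu''|\le1/(2M)$. Otherwise, $|\mu''|\le1+\Delta\le2\Delta$. By (A.3), $\mathrm E|\mu''|^r\le3(16/M)^r$. Since $|\omega|\le m\le r/\delta$,
$$\mathrm E|\omega\mu''|^r/r!\le3(16e/100)^r\le3\cdot2^{-r}.\tag{A.4}$$
Given $T$, the $L^2$ norm of $\Gamma_\omega$ is at most $(1+\Delta)^{r-1}\sum_{j<r}m^j/j!\le(1+\Delta)^{r-1}(em/r)^r$. Also, (A.3) with $x=2$ gives $\mathrm E(1+\Delta)^{2r-2}\le(1+r)9^{r-1}\le16^r$. Hence
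$$\mathrm E|\Gamma_\omega|^2\le(4em/r)^{2r}\le(4e/\delta)^{2r}.\tag{A.5}$$

*The center.* Fix a grid from $-M$ to $M$ with an even number of points and spacing at most $\delta$. Round each $Z'$ of the third group at random to a neighboring grid point, preserving its mean. Clipping does not increase the variance, and rounding adds at most $\delta^2/4$. Given $T$, the rounded variables therefore have mean $\mu'$ and variance at most $(1+\delta)^2$.

Apply Lemma 2 with $k=\lfloor u'm_1\rfloor$, $s=1+\delta$ and $\rho=(1-4\delta)/(1-3\delta)$. By (A.2), this covers all $|\omega|\le um$ for large $m$. Lemma 1(i) with $m_1$ trials and (A.1) then give a statistic $U_\omega$ with
$$\big|\mathrm E[U_\omega\mid T]-e^{i\omega\mu'}\big|\le Ce^{-c'k},\qquad|U_\omega|^2\le e^{m\psi(u')+O(\log m)}.\tag{A.6}$$
Averaging $U_\omega$ over the rounding preserves both bounds and makes it a function of the data.

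Finally, put $G_\omega=e^{i\omega T}\,\Gamma_\omega U_\omega$. The last two factors are independent given $T$. By (A.4) and (A.6), the bias is at most $Ce^{-c'k}+6\cdot2^{-r}$ for large $m$. The second moment bound follows from (A.2), (A.5) and (A.6). ∎

**Lemma 4.** *Let P3 hold and let $\varepsilon\in(0,1)$. For all large $m$, every bounded $g\in\mathcal B_{(1-\varepsilon)\kappa}$ has a version $D_g:\mathbb R^m\to\mathbb R$ such that, for all $Q\in\mathcal Q_1$,*
$$|\mathrm E_QD_g-g(\mu_Q)|\le\|g\|\,m^{-3},\qquad\mathrm E_QD_g^2\le\|g\|^2\,n\,m^{-6}.$$

**Proof.** Put $\eta=\varepsilon/2$ and $w=(1-\eta)\kappa$. We claim that, for large $m$, there are functions $G_\omega$ of $X_1,\dots,X_{m-1}$ with
$$|\mathrm E_QG_\omega-e^{i\omega\mu_Q}|\le m^{-7},\qquad\mathrm E_Q|G_\omega|^2\le nm^{-13}\qquad(|\omega|\le w,\ Q\in\mathcal Q_1).\tag{A.7}$$
It suffices to prove this along every subsequence on which $\kappa/m$ converges, say to $u_0\in[0,1]$.

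If $u_0>0$, apply Lemma 3 to $m-1$ observations, with $u=(1-\eta/2)u_0$ and $\psi(u)<\gamma<\psi(u_0)$. Since $\log n\ge m\psi(\kappa/m)$, this gives (A.7).

If $u_0=0$, then $\log n=o(m)$ and $\kappa\sim\sqrt{m\log n}$. Choose $u$ so small that $\psi(u)<\gamma:=(1+\eta)u^2$. Form $m'=\lfloor(1-\eta)u^{-2}\log n\rfloor$ disjoint blocks of size $b=\lfloor(m-1)/m'\rfloor$. The block averages, multiplied by $\sqrt b$, have mean $\sqrt b\,\mu_Q$ and variance at most one. Applied to them, Lemma 3 reaches all frequencies up to
$$um'\sqrt b\sim\sqrt{1-\eta}\;\kappa,$$
which eventually exceeds $w$. The bias is at most $n^{-c'}$ for some $c'>0$, and the second moment is at most $n^{1-\eta^2}$. By P3, (A.7) holds again.

Now put $g_z(y)=g(y)W((y-z)/m^2)$. For large $m$, this is an integrable member of $\mathcal B_w$, and $|\widehat{g_z}|\le2\pi m^2\|g\|$. Define
$$D_g=\operatorname{Re}\frac1{2\pi}\int_{-w}^w\widehat{g_{X_m}}(\omega)\,G_\omega\,d\omega.\tag{A.8}$$
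By Fourier inversion, (A.7) and $w\le m$, the mean of $D_g$ given $X_m$ is within $2\|g\|m^{-4}$ of $g_{X_m}(\mu_Q)$. Moreover, $\mathrm E_Q|g_{X_m}(\mu_Q)-g(\mu_Q)|\le\|g\|/(12m^4)$. Minkowski's inequality gives $\mathrm E_QD_g^2\le4m^6\|g\|^2nm^{-13}$. Both assertions follow. ∎

## B Proofs

The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), and binary observations, as in Tian, Kong and Valiant (2017).

Let $\mathcal H_w$ be the set of real $f$ with $\|f\|_1=1$ and $\widehat f=0$ on $[-w,w]$. For bounded continuous $d$,
$$A_w(d)\le\sup_{f\in\mathcal H_w}\int d(y)f(y)\,dy.\tag{B.1}$$
To see this, extend $f\mapsto\int d(y)f(y)\,dy$ from the span of $\mathcal H_w$ to $L^1$ by the Hahn–Banach theorem. The extension is represented by some $d_0\in L^\infty$ whose norm is the right-hand side. Then $d-d_0$ annihilates $\mathcal H_w$, so it agrees almost everywhere with a member of $\mathcal B_w$.

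For $\eta\in(0,1)$, put
$$k=\min\{m,\lceil(1+\eta)\kappa\rceil\}.$$
If $f\in\mathcal H_k$, then $\int f=0$, so $2f_+$ and $2f_-$ are probability densities. For $a\in\mathbb R$, we define two one-period laws $\mathbb P^\pm_{a,f}$ as follows.

1. With probability $1-m^{-3}$, let $\xi=\sin s$, where $s$ has density $2f_\pm$. Otherwise, let $\xi$ be uniform on $[-1,1]$.
2. Put $Y=a+\xi$. Given $\xi$, let the proxies independently equal $a+1$ with probability $(1+\xi)/2$, and $a-1$ otherwise.

Independent repetitions of such a law, or of a mixture of such laws, satisfy P1 and P2. Here $\mathcal F_t$ is generated by all draws up to time $t$, and $\mathcal G_t$ by $\mathcal F_{t-1}$ and the current $(a,\xi)$. By construction,
$$\mathrm E^+_{a,f}\,d(Y)-\mathrm E^-_{a,f}\,d(Y)=2(1-m^{-3})\int d(a+\sin s)f(s)\,ds.\tag{B.2}$$

**Lemma 5.** *Let P3 hold. For large $m$, uniformly in $a$ and $f\in\mathcal H_k$, the $\chi^2$ divergence between the laws of the proxies under $\mathbb P^+_{a,f}$ and $\mathbb P^-_{a,f}$, in either order, is at most $m^{-6}/n$. It is zero if $k=m$.*

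**Proof.** For $j\le k$, the function $\sin^js$ is a combination of $e^{ils}$ with $|l|\le k$. Hence the two laws of $\xi$ have the same first $k$ moments. This settles the case $k=m$.

Let $k<m$. The number of proxies equal to $a+1$ is sufficient. Because of the uniform component, each of its values has probability at least $m^{-3}/(m+1)$. By Lemma 1(ii), the divergence is at most $4m^3(m+1)^2\lambda_{m,k}$. Since $\kappa<m$, we have $\log n=m\psi(\kappa/m)$. Convexity of $\psi$ then gives $m\psi(k/m)\ge(1+\eta)\log n$. By (A.1), the divergence is at most $m^{O(1)}n^{-1-\eta}$, and P3 completes the proof. ∎

The $\chi^2$ divergence is jointly convex, so the same bound holds for mixtures of such pairs with common weights. It also dominates the Kullback–Leibler divergence. By Pinsker's inequality, the laws of $n$ periods of proxies are then within $m^{-3}$ in total variation.

**Proof of Theorem 1.** For the upper bound, choose $g\in\mathcal B_{(1-\varepsilon)\kappa}$ with $\|d-g\|\le A_{(1-\varepsilon)\kappa}(d)+m^{-3}$. Then $\|g\|\le2\|d\|+1$. By Lemma 4, $D_g$ is a $b$-robust version of $d$ with the stated $b$. The variables $D_g(\widehat Y_t)-\mathrm E_{t-1}D_g(\widehat Y_t)$ are martingale differences, so their average has $L^2$ norm at most $\|g\|m^{-3}$. Since $\kappa\le m$, the upper bound follows.

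For the lower bound, take $\eta=\varepsilon/4$ and $w=(1+\eta)k$. For large $m$, we have $k\ge\kappa$ and $w\le(1+\varepsilon)\kappa$. By (B.1), there is $f\in\mathcal H_w$ with $\int d(y)f(y)\,dy\ge A_w(d)-k^{-3}$.

We now localize $f$. Let $K$ be the probability density proportional to $W(\eta ks/3)^3$. Then $K\in\mathcal B_{\eta k}$ and $\int|s|^3K(s)\,ds=O(k^{-3})$. Put $f_a(s)=f(a+s)K(s)$. The Fourier transform of $f_a$ vanishes on $[-k,k]$, and
$$\int\|f_a\|_1\,da=1,\qquad\iint d(a+s)f_a(s)\,ds\,da=\int d(y)f(y)\,dy.$$
Since $d$ is Lipschitz and $|s-\sin s|\le|s|^3/6$,
$$\iint d(a+\sin s)f_a(s)\,ds\,da\ge A_w(d)-O(k^{-3}).$$
Hence there is an $a$ with $\|f_a\|_1>0$ for which $f^*=f_a/\|f_a\|_1\in\mathcal H_k$ satisfies
$$\int d(a+\sin s)f^*(s)\,ds\ge A_w(d)-O(k^{-3}).$$

Consider the i.i.d. processes with laws $\mathbb P^\pm_{a,f^*}$. By (B.2), their expected loss differences are at least $2A_w(d)-O(k^{-3})$ apart. By Lemma 5, the observed samples are within $m^{-3}$ in total variation. By the triangle inequality, the two risks of any estimator sum to at least $1-m^{-3}$ times this gap. Therefore $R_{m,n}(d)\ge A_w(d)-O(k^{-3})$. The lower bound follows because $A_w(d)$ is nonincreasing in $w$. ∎

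Theorem 2 requires two facts about the absolute value.

**Lemma 6.** *Let $\eta>0$.*

*(i) There is $g\in\mathcal B_1$ such that $e(y)=|y|-g(y)$ satisfies $\|e\|\le\beta+\eta$ and tends to zero as $|y|\to\infty$.*

*(ii) There is $f\in\mathcal H_1$ with $\int|sf(s)|\,ds<\infty$ and $\int|s|f(s)\,ds\ge\beta-\eta$.*

**Proof.** Recall that $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$. Put
$$g_0(y)=\frac4\pi+\frac2\pi\int_0^{1/2}\frac{1-\cos\omega y}{\omega^2}\,d\omega,\qquad e_0(y)=|y|-g_0(y)=-\frac2\pi\int_{1/2}^\infty\frac{\cos\omega y}{\omega^2}\,d\omega.$$
Then $g_0\in\mathcal B_{1/2}$. The function $e_0$ is bounded and continuous, vanishes at infinity, and has $A_1(e_0)=\beta$.

For (i), choose $g_1\in\mathcal B_1$ whose error $e_1=|\cdot|-g_1$ satisfies $\|e_1\|\le\beta+\eta/2$. The function $g_0+W(\delta\,\cdot)(g_1-g_0)$ lies in $\mathcal B_{1+\delta}$. Its error is
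$$(1-W(\delta y))e_0(y)+W(\delta y)e_1(y).$$
This vanishes at infinity, and its first term tends to zero uniformly as $\delta\to0$. Take $\delta$ small and rescale by $1+\delta$.

For (ii), use (B.1) to choose $f_1\in\mathcal H_1$ with $\int e_0f_1\ge\beta-\eta/2$. The function $f_\delta=W(\delta\,\cdot)f_1$ has a finite first absolute moment, and its Fourier transform vanishes on $[-1+\delta,1-\delta]$. For $\delta\le1/2$, Fubini's theorem gives $\int g_0f_\delta=0$. Hence, as $\delta\to0$,
$$\int|s|f_\delta(s)\,ds=\int e_0f_\delta\to\int e_0f_1,\qquad\|f_\delta\|_1\to1.$$
Take $\delta$ small, rescale by $1-\delta$, and normalize. ∎

**Proof of Theorem 2.** The quantile loss difference is
$$d_t(y)=\tfrac12\big(|y-x_{1t}|-|y-x_{2t}|\big)+(\alpha-\tfrac12)(x_{2t}-x_{1t}).\tag{B.3}$$

(a) For a small $\eta>0$, take $g$ and $e$ from Lemma 6(i) and put $w=(1-\eta)\kappa$. Replacing each $|\cdot|$ in (B.3) by $g(w\,\cdot)/w$ gives $g_t\in\mathcal B_w$ with
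$$d_t(y)-g_t(y)=\frac{e(w(y-x_{1t}))-e(w(y-x_{2t}))}{2w}.$$
By P4, at least one of the two arguments has modulus at least $w\underline c/2\to\infty$. For small $\eta$ and large $m$, we therefore have
$$\|d_t-g_t\|\le\frac{\beta+\eta+o(1)}{2w}\le\Big(1+\frac\varepsilon2\Big)\frac\beta{2\kappa},\qquad\|g_t\|\le\overline c+1.$$
Define
$$\widehat\theta_n=\frac1n\sum_{t=1}^nh_{t-1}D_{g_t}(\widehat Y_t).$$
By (A.8), this is a measurable function of the observed variables. Lemma 4 and the orthogonality of martingale differences give
$$|\widehat\theta_n-\theta_n|\le\Big(1+\frac\varepsilon2\Big)\frac\beta{2\kappa}+r_n,$$
where $r_n$ has $L^2$ norm $O(m^{-3})=o(1/\kappa)$, uniformly over the processes considered.

Reject $H_0$ when $|\widehat\theta_n|>(1+\varepsilon)\beta/(2\kappa)$. Under $H_0$, we have $\theta_n=0$. Under the alternative, $|\theta_n|$ is at least twice the threshold. In both cases an error requires $r_n\ge\varepsilon\beta/(4\kappa)$, which has vanishing probability.

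(b) We may assume that $x_1<x_2$. Then $d$ has slope one on $[x_1,x_2]$ and is constant on either side, with $d(x_1)<0<d(x_2)$. Take $f$ from Lemma 6(ii), and put $f_k(s)=kf(ks)\in\mathcal H_k$ and $I=\int|s|f(s)\,ds\ge\beta-\eta$. Since $\widehat f$ vanishes near zero, $\int f=\int sf(s)\,ds=0$. Dominated convergence yields
$$k\int d(x_1+\sin(s/k))f(s)\,ds\to\int\max\{s,0\}f(s)\,ds=\frac I2,$$
$$k\int d(x_2+\sin(s/k))f(s)\,ds\to\int\min\{s,0\}f(s)\,ds=-\frac I2.$$
Define
$$\mathbb P_0=\lambda\,\mathbb P^-_{x_1,f_k}+(1-\lambda)\,\mathbb P^+_{x_2,f_k},\qquad\mathbb P_1=\lambda\,\mathbb P^+_{x_1,f_k}+(1-\lambda)\,\mathbb P^-_{x_2,f_k}.$$
The means of $d(Y)$ under the two components of $\mathbb P_0$ converge to $d(x_1)<0$ and $d(x_2)>0$. For large $m$, we can thus choose $\lambda\in(0,1)$ so that the mean under $\mathbb P_0$ is exactly zero. The i.i.d. process with law $\mathbb P_0$ then satisfies $H_0$.

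By (B.2), the mean under $\mathbb P_1$ is $(I+o(1))/k$. Since $k\le(1+\eta)\kappa+1$, this is at least $(1-\varepsilon)\beta/\kappa$ for small $\eta$ and large $m$. Lemma 5 and the paragraph after it give the total variation bound. If $n\ge4^m$, then $k=m$, and the laws of the proxies coincide. ∎

**Proof of Proposition 1.** Assume that $x_1<x_2$, and put $a=m^{-1/2}\le x_2-x_1$. For $j=0,1,2$, let $p_j$ be the density of $m$ independent $N(x_1+ja,1)$ variables. Completing the square gives $p_1=e^{1/2}\sqrt{p_0p_2}$. Let $M_j$ be the mean under $p_j$ of the nonnegative function $d\circ\Phi-d(x_1)$. The Cauchy–Schwarz inequality gives $M_1^2\le eM_0M_2$.

Robustness implies $M_0\le b$, $M_1\ge a-b$ and $M_2\le2a+b$. If $b\le a/8$, it follows that $49\le17e$, which is false. ∎

**Proof of Remark 2.** Put $r=\lfloor m/3\rfloor$. In the proof of Lemma 3, take $Z''=X-T$, omit the third group, and set $G_\omega=e^{i\omega T}\Gamma_\omega$. This uses fewer than $m$ observations. The bound (A.3) and the first inequality in (A.5) need only independence, a common mean and the variance bound.

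By (A.3), $\mathrm E\Delta^r\le3\cdot2^r$, so the bias is at most $3(2e|\omega|/r)^r$. Since $6e<17$, this is exponentially small for $|\omega|\le m/17$. The second moment is at most $(4em/r)^{2r}=O(10.3^m)$. Hence (A.7) holds for $|\omega|\le m/17$ when $n\ge11^m$. The remaining steps of Lemma 4 and Theorem 2(a) do not use identical distributions. ∎
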